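\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assump}{Assumption}
\newtheorem{alg}{Algorithm}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tvec}{\operatorname{vec}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\normal}{\text{Normal}}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\dto}{\overset{d}{\to}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\QQ}{\mathsf{Q}}

\title{How Many Controls Can\\ Bayesian Double Machine Learning Handle?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper finds the exact range of validity of Bayesian double machine learning (BDML) with $n$ observations and $p$ dense controls. DiTraglia and Liu (2025) prove a Bernstein--von Mises theorem for $p=o(\sqrt n)$ and known error variances. We show that, with their prior, the theorem holds for unknown variances and non-normal errors when $p=o(n^{3/4})$, and fails beyond that. The obstacle is prior independence of the two reduced form regressions: \emph{every} pair of independent shrinkage priors has worst-case expected posterior error of order at least $p^2/n^2$. A dependent prior extends the theorem to all $p=o(n)$ for any full-rank design and, with a larger variance, to $n-p\to\infty$. If the controls alone are recorded for $N\ge n$ units and are Gaussian with entirely unknown covariance, the same construction is valid whenever $n^2(1/p-1/N)\to\infty$, which allows $p\gg n$. In this range it attains the exact local minimax bound. Outside it, no estimator is uniformly consistent.
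\end{abstract}

\section{Introduction}

An observational study is easier to defend when it adjusts for many controls, and shrinkage is the usual way to make that adjustment affordable. But shrinkage leaves some confounding in the residuals \citep{hahn}. A researcher who reports a credible interval for a causal effect therefore needs to know how many controls she can include before the interval stops covering.

\citet{dl}, henceforth DL, propose an attractive Bayesian counterpart to the double machine learning of \citet{dml}. Their method, BDML, regresses the outcome and the treatment jointly on the controls, gives the two coefficient vectors independent shrinkage priors, and reads the causal effect off the error covariance matrix. Their main theoretical result is a Bernstein--von Mises (BvM) theorem. It assumes known error variances, normal errors, well-conditioned sub-Gaussian controls, and $(\log n)^2\ll p\ll\sqrt n$. This is far from the settings in which shrinkage is most useful. Their own simulations, for example, have $p=n/2$.

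In this paper we determine how far the theorem can be taken. We first keep the prior of DL. For all $p=o(n)$ the posterior is asymptotically normal, but its center is displaced by an explicit term of order $p^2/n^2$. The conclusion of DL therefore holds when $p=o(n^{3/4})$, and we show that this cannot be improved. Neither known variances nor normal errors are needed (Proposition~\ref{pro:conj}).

One might hope that a better shrinkage prior would remove the displacement. It cannot, so long as the two coefficient vectors remain independent. We prove a lower bound of order $p^2/n^2$ for every design and every pair of independent priors that give bounded signals probability at least $e^{-p}$ (Proposition~\ref{pro:barrier}). Hierarchical, heavy-tailed, sparse and design-dependent priors are all covered.

The remedy is to let the prior learn the correlation between the two regression functions. With this change the conclusion of DL holds for all $p=o(n)$, with no condition on the eigenvalues or tails of the controls (Proposition~\ref{pro:on}). The new prior can also use units for which only the controls are recorded, as when a survey is drawn from a larger register. Suppose that there are $N\ge n$ rows of controls in all, Gaussian if $N>n$, and define
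\begin{equation}\label{eq:dn}
d_n=n^2\left(\frac1p-\frac1N\right).
\end{equation}
We prove a BvM theorem with exact asymptotic coverage whenever $d_n\to\infty$, with posterior variance of order $1/n+1/d_n$ (Proposition~\ref{pro:main}). Nothing is assumed about sparsity or about the covariance matrix of the controls. For $N=n$ the condition reads $n-p\to\infty$, and for $N\ge 2p$ it reads $p=o(n^2)$. Finally, no procedure can do better. The posterior variance equals the local minimax bound, constant included, and uniformly consistent estimation is impossible when $d_n$ is bounded above (Proposition~\ref{pro:lower}).

This paper relates to the literature on semiparametric BvM theorems. The closest result is that of \citet{walker}, on which DL build. It allows misspecified errors but requires the nuisance posterior to contract faster than $n^{-1/4}$, which for dense coefficients means $p=o(\sqrt n)$. Our theorems extend to settings in which the nuisance cannot be estimated consistently at all. \citet{linero} shows that independent priors on the \emph{structural} coefficients are dogmatic about selection bias. Our lower bound shows that a second-order form of this problem survives in the reduced form. In a normal means model, \citet{fs} find that fixed iid priors on the means can make the posterior for the variance inconsistent and that a Gaussian mixture repairs it. That is the nearest precedent we know for the contrast between Propositions~\ref{pro:barrier} and~\ref{pro:on}.

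Our work also relates to frequentist inference without sparsity. Least squares remains valid when $p/n$ is bounded below one \citep{cjn}. For larger $p$, \citet{cm}, \citet{clm} and \citet{mcgrath} study debiased estimators, with root-$n$ guarantees that rest on knowing the covariance of the controls. The role of that knowledge, and the rate $\sqrt p/n$, appear in the work of \citet{dicker}, \citet{vg} and \citet{kv} on explained variance. \citet{lu} shows that with an unknown well-conditioned covariance and $p/n\to\kappa>1$, the minimax rate for a coefficient is slower than root-$n$. Additional unlabeled data are studied by \citet{cg} under sparsity and by \citet{cz}, whose additional units also report the regressor of interest. We are not aware of an earlier result giving the threshold \eqref{eq:dn}, or the efficiency bound, for finite $N$ and unknown covariance.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:indep} studies independent priors, and Section~\ref{sec:dep} introduces the dependent prior. Section~\ref{sec:asy} gives its asymptotic properties and the matching lower bound. All proofs are in Appendix~\ref{app}.

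\section{The Model}\label{sec:model}

The parameter of interest is $\alpha$ in
\[
Y_i=\alpha D_i+X_i'\beta+\varepsilon_i,\qquad D_i=X_i'\gamma+V_i,\qquad i=1,\dots,n,
\]
where $X_i\in\R^p$ and the errors $\varepsilon_i$ and $V_i$ are uncorrelated. Put $\delta=\alpha\gamma+\beta$ and $U_i=\varepsilon_i+\alpha V_i$. With $W=[Y\ D]$, $B=[\delta\ \gamma]$ and $E=[U\ V]$, the reduced form is
\begin{equation}\label{eq:rf}
W=XB+E,\qquad
\Sigma=\operatorname{Var}(E_i)=\begin{bmatrix}\sigma_\varepsilon^2+\alpha^2\sigma_V^2&\alpha\sigma_V^2\\ \alpha\sigma_V^2&\sigma_V^2\end{bmatrix},
\qquad \alpha=\frac{\Sigma_{12}}{\Sigma_{22}}.
\end{equation}
BDML combines the normal likelihood for \eqref{eq:rf} with a prior for $(B,\Sigma)$ and reports the implied posterior for $\alpha$. Stars denote true values. These are non-random, and $B^*$ may change with $n$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $P_X$ for the projection onto the column space of $X$.

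The conclusion of the BvM theorem of DL is equivalent to
\begin{equation}\label{eq:bvm}
\left\|\Pi(\alpha\in\cdot\mid X,W)-\normal\left(\tilde\alpha_n,\frac{\sigma_\varepsilon^{*2}}{n\sigma_V^{*2}}\right)\right\|_{TV}\pto0,
\qquad
\tilde\alpha_n=\alpha^*+\frac{\sum_iV_i\varepsilon_i}{\sum_iV_i^2}.
\end{equation}
Here $\tilde\alpha_n$ is the estimator available to someone who knows $B^*$. We study \eqref{eq:bvm} under two assumptions.

\begin{assump}[Errors]\label{a:err}
The rows $E_i$ are iid and independent of $X$. Their distribution does not depend on $n$ and has mean zero, positive definite covariance $\Sigma^*$ and finite fourth moments.
\end{assump}

\begin{assump}[Prior for the Error Covariance]\label{a:sig}
Let $\vartheta=(\alpha,\sigma_\varepsilon^2,\sigma_V^2)$, or $\vartheta=\alpha$ if the two variances are known. The prior for $\vartheta$ is proper, does not depend on $n$, and has a continuous positive density near $\vartheta^*$. Under the prior, $B$ is independent of $\vartheta$.
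\end{assump}

If \eqref{eq:bvm} holds and $\E[\varepsilon_i^2V_i^2]=\sigma_\varepsilon^{*2}\sigma_V^{*2}$, as under homoskedasticity, the central limit theorem for $\tilde\alpha_n$ shows that equal-tailed credible intervals have asymptotically exact coverage.

\section{The Cost of Prior Independence}\label{sec:indep}

\subsection{Independent Normal Priors}

DL analyze the independent priors
\begin{equation}\label{eq:dlprior}
\delta\sim\normal_p(0,I_p/\tau_\delta),\qquad \gamma\sim\normal_p(0,I_p/\tau_\gamma),
\end{equation}
with precisions of order $p$, so that the prior R-squared of each regression stays away from zero and one.

\begin{pro}[Bernstein--von Mises theorem: independent normal priors]\label{pro:conj}
Suppose that Assumptions \ref{a:err}--\ref{a:sig} hold, $p=o(n)$, $|B^*|=O(1)$, and the eigenvalues of $X'X/n$ lie in a fixed compact subset of $(0,\infty)$ with probability tending to one. Use the prior \eqref{eq:dlprior} with $\tau_\delta,\tau_\gamma=O(p)$. Then \eqref{eq:bvm} holds with $\tilde\alpha_n$ replaced by a statistic
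\[
\check\alpha_n=\tilde\alpha_n+b_n+o_p\left(n^{-1/2}+p^2/n^2\right),
\]
where
\[
b_n=\frac{\sigma_\varepsilon^{*2}\tau_\delta}{n}\Big[\delta^{*\prime}(X'X)^{-1}(\alpha^*\tau_\delta\delta^*+\tau_\gamma\gamma^*)-\alpha^*\tr\{(X'X)^{-1}\}\Big]=O_p(p^2/n^2).
\]
In particular:
\begin{enumerate}[(i)]
\item If $p=o(n^{3/4})$, then \eqref{eq:bvm} holds.
\item Let $\tau_\delta,\tau_\gamma\asymp p$ and $\alpha^*=0$, and let $\delta^*=\gamma^*$ be a unit vector. Then \eqref{eq:bvm} fails unless $p=o(n^{3/4})$. If $p/n^{3/4}\to\infty$, the coverage of equal-tailed credible intervals tends to zero.
\end{enumerate}
\end{pro}

\begin{rem}[Comparison with DL]
The eigenvalue condition holds for the sub-Gaussian designs of DL whenever $p=o(n)$ \citep[Theorem 4.6.1]{vershynin}, so part (i) contains their BvM theorem. The term $b_n$ is the sample analogue of the $p^2/n^2$ term in their expansion of the posterior \emph{mean}, from which they obtain root-$n$ consistency for $p=o(n^{3/4})$. The approximation of the whole posterior in this range, and the necessity of the rate, are new.
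\end{rem}

\subsection{Arbitrary Independent Priors}

Under independent high-dimensional priors, it is very unlikely that $X\delta$ and $X\gamma$ point in similar directions. When they do, the posterior attributes part of their alignment to correlation between the errors, that is, to $\alpha$. The next result shows that this has nothing to do with normality of the prior. We measure accuracy by the expected posterior error
\[
\mathcal E_n=\E\int\min\{|\alpha-\alpha^*|,1\}\,d\Pi(\alpha\mid X,W),
\]
truncated so that the tails of the prior for $\alpha$ play no role.

\begin{pro}[Lower bound for all independent priors]\label{pro:barrier}
Let $X$ be any fixed $n\times p$ matrix of rank $p$. Let the errors be normal with $\sigma_\varepsilon=\sigma_V=1$ known, let $\alpha^*=0$, and suppose that Assumption~\ref{a:sig} holds. Give $\delta$ and $\gamma$ any independent priors, possibly depending on $X$, such that
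\begin{equation}\label{eq:mass}
\Pi(|X\delta|\le R\sqrt n)\ge e^{-p},\qquad \Pi(|X\gamma|\le R\sqrt n)\ge e^{-p}.
\end{equation}
There are positive constants $c$, $R'$ and $n_0$, depending only on $R$ and the prior for $\alpha$, such that for $n\ge n_0$
\[
\sup_{|X\delta^*|,\,|X\gamma^*|\le R'\sqrt n}\mathcal E_n\ \ge\ c\,\frac{p^2}{n^2}.
\]
\end{pro}

Thus no such prior has $\mathcal E_n=O(n^{-1/2})$ uniformly over bounded signals once $p\gg n^{3/4}$, and none is uniformly consistent when $p\asymp n$.

\begin{rem}[Which priors are covered]
Condition \eqref{eq:mass} is a weak way of saying that the prior shrinks. It holds whenever the prior R-squared is bounded away from one with non-vanishing probability. For well-conditioned designs it also holds for the coefficient prior in the ``BDML-Hier'' procedure of DL, since an Inverse-Gamma$(2,2)$ variance falls below $4/p$ with probability at least $e^{-p/2}$. Some such condition is needed: a flat prior for $B$ does no shrinkage and simply reproduces least squares.
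\end{rem}

\section{BDML with Dependent Priors}\label{sec:dep}

Proposition~\ref{pro:barrier} suggests giving the alignment of the two regression functions a parameter of its own. Let $\tilde X$ be the $N\times p$ matrix of all available controls, whose first $n$ rows form $X$. Neither $Y$ nor $D$ is observed for the other rows. The usual setting is $N=n$. For $\tilde X$ of rank $p$, put $\hat\Sigma_X=\tilde X'\tilde X/N$ and specify
\begin{equation}\label{eq:prior}
\tvec(B)\mid\Sigma,\Omega\ \sim\ \normal\big(0,\ \Omega\otimes\hat\Sigma_X^{-1}/p\big),\qquad \theta=(\Sigma,\Omega)\sim\pi,
\end{equation}
where $\Omega$ is a positive definite $2\times2$ matrix. Since $\E[B'\hat\Sigma_XB\mid\Omega]=\Omega$, the diagonal of $\Omega$ gives the variance explained in each regression, and $\Omega_{12}$ gives the covariance between $Y$ and $D$ that is due to the controls. This is a bivariate mixture of $g$-priors \citep{zellner,liang}. It is also close to the bivariate random effects model used to estimate genetic correlations \citep{lee}.

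The coefficients can be integrated out exactly. Let $K=X\hat\Sigma_X^{-1}X'/p$ have eigenvalues $k_1\ge\dots\ge k_n\ge0$ and orthonormal eigenvectors $o_1,\dots,o_n$. Under \eqref{eq:prior}, independently over $i$,
\begin{equation}\label{eq:marg}
W'o_i\mid\tilde X,\theta\ \sim\ \normal_2(0,\ \Sigma+k_i\Omega).
\end{equation}

\begin{alg}[Dependent BDML]\label{alg}\mbox{}
\begin{enumerate}
\item Compute the eigendecomposition of $K$.
\item Draw $\theta$ from the six-dimensional posterior with prior $\pi$ and likelihood \eqref{eq:marg}.
\item Report the draws of $\Sigma_{12}/\Sigma_{22}$.
\end{enumerate}
\end{alg}

In \eqref{eq:marg}, $\Sigma$ is the intercept in a regression of second moments on $k_i$. It can be learned if the $k_i$ vary enough, even when none of them is zero. This is why the method can work with $p>n$.

\section{Asymptotic Properties}\label{sec:asy}

\subsection{Assumptions}

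For $p=o(n)$, Assumptions \ref{a:err}--\ref{a:sig} will suffice. Beyond that range we use the following conditions. The true coefficients remain non-random, and are not assumed to resemble a draw from \eqref{eq:prior}.

\begin{assump}[Sampling]\label{a:dgp}
The errors are iid $\normal_2(0,\Sigma_n^*)$ and independent of $\tilde X$, with $\Sigma_n^*\to\Sigma^*$. One of the following holds.
\begin{enumerate}[(i)]
\item $N=n$, $X$ has rank $p$, and $B^{*\prime}X'XB^*/n\pto\Omega^*$.
\item $N\ge n$, the rows of $\tilde X$ are iid $\normal_p(0,\Sigma_X)$ for some unknown positive definite $\Sigma_X$, and $B^{*\prime}\Sigma_XB^*\to\Omega^*$.
\end{enumerate}
Both components of $\theta^*=(\Sigma^*,\Omega^*)$ are positive definite.
\end{assump}

Case (i) allows any design. In case (ii), $\Sigma_X$ may be arbitrarily ill-conditioned. Positive definiteness of $\Omega^*$ is an interiority condition: it says that the two regression functions are not collinear.

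\begin{assump}[Rate Restrictions]\label{a:rate}
$p/\log n\to\infty$ and $d_n\to\infty$.
\end{assump}

\begin{assump}[Hyperprior]\label{a:hyper}
The probability density $\pi$ does not depend on $n$ and is continuous and positive near $\theta^*$. Either $\sup_\theta(1+|\theta|)^7\pi(\theta)<\infty$ or $d_n/\log n\to\infty$.
\end{assump}

The single choice $\pi(\theta)\propto\exp(-\tr\Sigma-\tr\Omega)$ satisfies the conditions of both Proposition~\ref{pro:on}(i) and Proposition~\ref{pro:main}.

\subsection{Bernstein--von Mises Theorems}

We first return to the setting and the conclusion of DL.

\begin{pro}[Bernstein--von Mises theorem: $p=o(n)$]\label{pro:on}
Let $N=n$ and let $X$ have rank $p$. Use \eqref{eq:prior}, with the prior for $\Sigma$ as in Assumption~\ref{a:sig} and with $\Omega$ independent of $\Sigma$ with density proportional to $e^{-\tr\Omega}$.
\begin{enumerate}[(i)]
\item If Assumption~\ref{a:err} holds, $|XB^*|^2=O_p(n)$, $p\to\infty$ and $p=o(n)$, then \eqref{eq:bvm} holds.
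\item In the sampling model of Proposition~\ref{pro:barrier}, with $\sqrt n\le p\le n/2$ and any fixed $R'$, we have $\mathcal E_n=O(\sqrt{\log n/n})$ uniformly over $|X\delta^*|,|X\gamma^*|\le R'\sqrt n$.
\end{enumerate}
\end{pro}

This prior satisfies \eqref{eq:mass}. Part (ii) therefore confirms that it is independence, and not shrinkage as such, that drives Proposition~\ref{pro:barrier}.

When $p$ is comparable to $n$ or larger, the variance changes. For a pair $\Delta=(\Delta_\Sigma,\Delta_\Omega)$ of symmetric matrices, the Fisher information of \eqref{eq:marg} and the derivative of $\alpha$ are
\[
\mathcal I_\theta(\Delta)=\frac12\sum_{i=1}^n\tr\Big[\big\{(\Sigma+k_i\Omega)^{-1}(\Delta_\Sigma+k_i\Delta_\Omega)\big\}^2\Big],
\qquad
\dot\alpha_\theta(\Delta)=\frac{\Delta_{\Sigma,12}-\alpha\Delta_{\Sigma,22}}{\Sigma_{22}}.
\]
Define $v_n(\theta)=\sup_{\Delta\ne0}\dot\alpha_\theta(\Delta)^2/\mathcal I_\theta(\Delta)$ and $v_n=v_n(\theta^*)$. This depends on the data only through the $k_i$, whose distribution under Assumption~\ref{a:dgp} is determined by $(n,p,N)$.

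\begin{pro}[Bernstein--von Mises theorem: $d_n\to\infty$]\label{pro:main}
Suppose that Assumptions \ref{a:dgp}--\ref{a:hyper} hold. Let $\hat\alpha_n$ be the posterior median from Algorithm~\ref{alg} and $\alpha_n^*=\Sigma^*_{n,12}/\Sigma^*_{n,22}$. Then
\[
\big\|\Pi(\alpha\in\cdot\mid\tilde X,W)-\normal(\hat\alpha_n,v_n)\big\|_{TV}\pto0,
\qquad
\frac{\hat\alpha_n-\alpha_n^*}{\sqrt{v_n}}\dto\normal(0,1).
\]
Hence equal-tailed credible intervals have asymptotically exact coverage. The ratio of $v_n$ to
\[
\frac1n+\frac1{d_n}=\frac1n+\frac p{n^2}+\frac{p^2}{n^2(N-p)}
\]
is bounded away from zero and infinity in probability.
\end{pro}

\begin{rem}[BDML vs.\ least squares]\label{rem:ols}
If $N=n$, all non-zero $k_i$ equal $n/p$, and their terms in $\mathcal I_\theta$ vanish when $\Delta_\Omega=-(p/n)\Delta_\Sigma$. So $v_n=\sigma_\varepsilon^{*2}/\{(n-p)\sigma_V^{*2}\}$, the least squares variance. If $p<n<N$, those terms are non-negative, so $v_n$ is no larger. The gain can be of a different order. When $p\asymp n$, BDML converges at the root-$n$ rate as soon as $N\ge(1+\epsilon)p$, on either side of $p=n$, although $\hat\Sigma_X$ need not be consistent.
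\end{rem}

\subsection{Optimality}

Consider normal errors and Gaussian controls. Let $\mathcal P_n(\epsilon)$ be the set of all parameters $(\Sigma,B,\Sigma_X)$ with $|(\Sigma,B'\Sigma_XB)-\theta^*|\le\epsilon$. Let $\mathcal L\ge0$ be a bounded, continuous, even loss function that is non-decreasing on $[0,\infty)$, and let $Z\sim\normal(0,1)$. Infima are over all estimators $\hat a$ based on $(\tilde X,W)$.

\begin{pro}[Efficiency bound and impossibility]\label{pro:lower}
Fix $\theta^*$ with positive definite components and $\epsilon>0$.
\begin{enumerate}[(i)]
\item Under Assumption~\ref{a:rate},
\[
\liminf_{n\to\infty}\ \inf_{\hat a}\ \sup_{\mathcal P_n(\epsilon)}\E\,\mathcal L\left(\frac{\hat a-\alpha}{\sqrt{v_n}}\right)\ge\E\,\mathcal L(Z).
\]
If Assumption~\ref{a:hyper} also holds, the posterior median attains the bound:
\[
\lim_{\epsilon\to0}\limsup_{n\to\infty}\sup_{\mathcal P_n(\epsilon)}\E\,\mathcal L\left(\frac{\hat\alpha_n-\alpha}{\sqrt{v_n}}\right)=\E\,\mathcal L(Z).
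\]
\item Suppose that $d_n$ is bounded above along a subsequence, as it is when $p\ge N$. Then there is $c>0$ such that $\inf_{\hat a}\sup_{\mathcal P_n(\epsilon)}\Pr(|\hat a-\alpha|>c)\ge1/4$ for all large $n$ in that subsequence.
\end{enumerate}
\end{pro}

For $N=n$, Remark~\ref{rem:ols} shows that the bound exceeds the variance in \eqref{eq:bvm} by the factor $n/(n-p)$. In this minimax sense, the range $p=o(n)$ in Proposition~\ref{pro:on} is also the largest possible.

\begin{rem}[Scope]
Proposition~\ref{pro:lower} leaves $\Sigma_X$ unrestricted, just as Proposition~\ref{pro:main} does, and its proof uses very ill-conditioned matrices. Known bounds on the spectrum make the problem easier: consistency is then possible for $p>n=N$ \citep{lu}. Our result for $N>n$ relies on Gaussian controls and normal errors, and we make no claim for other distributions. Nor do we address coverage under heteroskedasticity.
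\end{rem}

\begin{thebibliography}{99}\small
\bibitem[Cai and Guo(2020)]{cg} Cai, T.T., Guo, Z., 2020. Semisupervised inference for explained variance in high dimensional linear regression and its applications. \emph{J. R. Stat. Soc. B} 82.
\bibitem[Cattaneo et al.(2018)]{cjn} Cattaneo, M.D., Jansson, M., Newey, W.K., 2018. Inference in linear regression models with many covariates and heteroscedasticity. \emph{J. Amer. Statist. Assoc.} 113.
\bibitem[Celentano and Montanari(2024)]{cm} Celentano, M., Montanari, A., 2024. Correlation adjusted debiased Lasso: debiasing the Lasso with inaccurate covariate model. \emph{J. R. Stat. Soc. B} 86.
\bibitem[Chen and Zhang(2023)]{cz} Chen, K., Zhang, Y., 2023. Semi-supervised linear regression: enhancing efficiency and robustness in high dimensions. arXiv:2311.17685.
\bibitem[Chen et al.(2024)]{clm} Chen, X., Liu, L., Mukherjee, R., 2024. Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.
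\bibitem[Chernozhukov et al.(2018)]{dml} Chernozhukov, V., et al., 2018. Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal} 21.
\bibitem[Davidson and Szarek(2001)]{ds} Davidson, K.R., Szarek, S.J., 2001. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~1.
\bibitem[Dicker(2014)]{dicker} Dicker, L.H., 2014. Variance estimation in high-dimensional linear models. \emph{Biometrika} 101.
\bibitem[Dicker and Erdogdu(2016)]{de} Dicker, L.H., Erdogdu, M.A., 2016. Maximum likelihood for variance estimation in high-dimensional linear models. \emph{AISTATS}.
\bibitem[DiTraglia and Liu(2025)]{dl} DiTraglia, F.J., Liu, L., 2025. Bayesian double machine learning for causal inference. arXiv:2508.12688.
\bibitem[Finocchio and Schmidt-Hieber(2020)]{fs} Finocchio, G., Schmidt-Hieber, J., 2020. Bayesian variance estimation in the Gaussian sequence model with partial information on the means. \emph{Electron. J. Stat.} 14.
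\bibitem[Giri and Kiefer(1964)]{gk} Giri, N., Kiefer, J., 1964. Local and asymptotic minimax properties of multivariate tests. \emph{Ann. Math. Statist.} 35.
\bibitem[Hahn et al.(2018)]{hahn} Hahn, P.R., Carvalho, C.M., Puelz, D., He, J., 2018. Regularization and confounding in linear regression for treatment effect estimation. \emph{Bayesian Analysis} 13.
\bibitem[Kiefer(1957)]{kiefer} Kiefer, J., 1957. Invariance, minimax sequential estimation, and continuous time processes. \emph{Ann. Math. Statist.} 28.
\bibitem[Kong and Valiant(2018)]{kv} Kong, W., Valiant, G., 2018. Estimating learnability in the sublinear data regime. \emph{NeurIPS}.
\bibitem[Lee et al.(2012)]{lee} Lee, S.H., Yang, J., Goddard, M.E., Visscher, P.M., Wray, N.R., 2012. Estimation of pleiotropy between complex diseases using single-nucleotide polymorphism-derived genomic relationships and restricted maximum likelihood. \emph{Bioinformatics} 28.
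\bibitem[Liang et al.(2008)]{liang} Liang, F., Paulo, R., Molina, G., Clyde, M.A., Berger, J.O., 2008. Mixtures of $g$ priors for Bayesian variable selection. \emph{J. Amer. Statist. Assoc.} 103.
\bibitem[Linero(2024)]{linero} Linero, A.R., 2024. In nonparametric and high-dimensional models, Bayesian ignorability is an informative prior. \emph{J. Amer. Statist. Assoc.} 119.
\bibitem[Lu(2026)]{lu} Lu, J., 2026. Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.
\bibitem[McGrath et al.(2025)]{mcgrath} McGrath, S., Mukherjee, D., Mukherjee, R., Wang, Z.J., 2025. Optimal nuisance function tuning for estimating a doubly robust functional under proportional asymptotics. arXiv:2509.25536.
\bibitem[van der Vaart(1998)]{vdv} van der Vaart, A.W., 1998. \emph{Asymptotic Statistics}. Cambridge University Press.
\bibitem[Vershynin(2018)]{vershynin} Vershynin, R., 2018. \emph{High-Dimensional Probability}. Cambridge University Press.
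\bibitem[Verzelen and Gassiat(2018)]{vg} Verzelen, N., Gassiat, E., 2018. Adaptive estimation of high-dimensional signal-to-noise ratios. \emph{Bernoulli} 24.
\bibitem[Walker(2025)]{walker} Walker, C.D., 2025. Parametrization, prior independence, and the semiparametric Bernstein--von Mises theorem for the partially linear model. arXiv:2306.03816.
\bibitem[Zellner(1986)]{zellner} Zellner, A., 1986. On assessing prior distributions and Bayesian regression analysis with $g$-prior distributions. In \emph{Bayesian Inference and Decision Techniques}. North-Holland.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}
\section{Proofs}\label{app}

Positive constants $c$ and $C$ may change from line to line and do not depend on $(n,p,N)$. We abbreviate ``with probability approaching one'' to wpa1. We use four standard facts.

First, for probability measures $\PP,\QQ$ and an event $\mathcal A$, the data processing inequality gives
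\begin{equation}\label{eq:kl}
\PP(\mathcal A)\log\{1/\QQ(\mathcal A)\}\le\KL(\PP\|\QQ)+\log2.
\end{equation}
Second, if $H\ge0$ and $F=\int e^{-H}d\Pi$ for a probability measure $\Pi$, non-negativity of the divergence of $e^{-H}\Pi/F$ from $\Pi$ gives
\begin{equation}\label{eq:gibbs}
F^{-1}\int He^{-H}d\Pi\le-\log F.
\end{equation}
Third, for an $m\times q$ matrix of independent standard normals, each of the singular value bounds $\sigma_{\max}\le\sqrt m+\sqrt q+x$ and, if $m\ge q$, $\sigma_{\min}\ge\sqrt m-\sqrt q-x$ fails with probability at most $e^{-x^2/2}$ \citep[Theorem II.13]{ds}. Fourth, for independent centered $\xi_i$ with sub-exponential norms at most $\rho$ and a unit vector $a$, Bernstein's inequality \citep[Theorem 2.8.2]{vershynin} states that
\begin{equation}\label{eq:bern}
\Pr\Big(\Big|\sum_ia_i\xi_i\Big|\ge x\Big)\le2\exp\left(-c\min\left\{\frac{x^2}{\rho^2},\frac x{\rho\max_i|a_i|}\right\}\right).
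\end{equation}

\begin{proof}[Proof of Proposition~\ref{pro:conj}]
We work on the event that the eigenvalue bounds hold.

\medskip\noindent\textbf{Part 1: Marginal likelihood.}
Let $m=n-p$, $\hat\Sigma=W'(I-P_X)W/m$, $\hat B=(X'X)^{-1}X'W$ and $\Lambda=\operatorname{diag}(\tau_\delta,\tau_\gamma)$. Let $\lambda_j\asymp n$ be the eigenvalues of $X'X$, and let $\hat b_j\in\R^2$ be the rows of $\hat B$ in the corresponding eigenbasis. Given $\Sigma$, the model and prior make the $\hat b_j$ independent $\normal(0,R_j^{-1})$ and independent of $\hat\Sigma$, where $R_j=(\Lambda^{-1}+\Sigma/\lambda_j)^{-1}$. Up to a constant, the log marginal likelihood is therefore $\ell=\ell_0+g$, with
\[
\ell_0=-\frac m2\big\{\log\det\Sigma+\tr(\Sigma^{-1}\hat\Sigma)\big\},\qquad
g=-\frac12\sum_{j=1}^p\big\{\log\det(I+\Lambda\Sigma/\lambda_j)+\hat b_j'R_j\hat b_j\big\}.
\]
We have $\E[|\hat B-B^*|^2\mid X]=O(p/n)$, so $\sum_j|\hat b_j|^2=O_p(1)$. Also $0\preceq R_j\preceq\Lambda$. Hence $g\le0$ everywhere and $g=O_p(p)$ uniformly on bounded sets. Since $dR_j=-R_j(d\Sigma)R_j/\lambda_j$,
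\[
\nabla_\Sigma\, g=\frac12\sum_j\lambda_j^{-1}\big(R_j\hat b_j\hat b_j'R_j-R_j\big).
\]
Uniformly in $\Sigma$, the first derivatives of $g$ are thus $O_p(p^2/n)$ and the second derivatives are $O_p(p^3/n^2)$. At $\Sigma^*$ we have $\Lambda-R_j=R_j\Sigma^*\Lambda/\lambda_j=O(p^2/n)$, and so
\begin{equation}\label{eq:grad}
2\nabla_\Sigma\, g(\Sigma^*)=C_n+o_p(p^2/n),\qquad
C_n=\Lambda B^{*\prime}(X'X)^{-1}B^*\Lambda-\tr\{(X'X)^{-1}\}\Lambda.
\end{equation}

\medskip\noindent\textbf{Part 2: Residual covariance.}
Let $P$ be a projection of rank $r$ that is a function of $X$. Given $X$, the matrix $E'PE$ has mean $r\Sigma^*$, and its entries have variance at most $C\sum_{i,j}P_{ij}^2=Cr$. Hence
\begin{equation}\label{eq:proj}
E'PE=r\Sigma^*+O_p(\sqrt r).
\end{equation}
Taking $P=P_X$ gives $m(\hat\Sigma-\Sigma^*)=E'E-n\Sigma^*+o_p(\sqrt n)=O_p(\sqrt n)$.

\medskip\noindent\textbf{Part 3: Normal approximation.}
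By Parts 1 and 2, on a compact neighborhood of $\vartheta^*$ the function $\ell/n$ and its first two derivatives converge uniformly in probability to those of $-\frac12\{\log\det\Sigma+\tr(\Sigma^{-1}\Sigma^*)\}$. The negative Hessian of this limit at $\vartheta^*$ is
\[
J=\operatorname{diag}\left(\frac{\sigma_V^{*2}}{\sigma_\varepsilon^{*2}},\ \frac1{2\sigma_\varepsilon^{*4}},\ \frac1{2\sigma_V^{*4}}\right),
\]
or its first entry if the variances are known. Next, $\ell_0(\hat\Sigma)-\ell_0(\Sigma)=\frac m2\sum(x-1-\log x)$, where the sum is over the eigenvalues $x$ of $\Sigma^{-1}\hat\Sigma$. Since $\hat\Sigma\pto\Sigma^*$, $g\le0$ and $g(\Sigma^*)=o_p(n)$, we have $\ell(\vartheta)\le\ell(\vartheta^*)-cn$ outside any fixed ball around $\vartheta^*$, wpa1. So wpa1 $\ell$ has a maximizer $\check\vartheta\pto\vartheta^*$, and $-\nabla^2\ell\succeq cnI$ on a small fixed ball.

Put $h=\sqrt n(\vartheta-\check\vartheta)$ and weight the prior by $e^{\ell(\vartheta)-\ell(\check\vartheta)}$. On the small ball, the weighted prior density converges locally uniformly in $h$ to a positive multiple of $e^{-h'Jh/2}$ and is bounded by $Ce^{-c|h|^2}$. On the same scale, the mass outside the ball is at most $n^{3/2}e^{-cn}$. The posterior of $h$ therefore converges in total variation, in probability, to $\normal(0,J^{-1})$. Let $\check\alpha_n$ be the first coordinate of $\check\vartheta$.

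\medskip\noindent\textbf{Part 4: The center.}
The first-order condition gives $\check\vartheta-\vartheta^*=\{J^{-1}+o_p(1)\}\nabla\ell(\vartheta^*)/n$, and $\nabla\ell(\vartheta^*)=O_p(\sqrt n+p^2/n)$. By Part 2 and \eqref{eq:grad},
\begin{align*}
\partial_\alpha\ell_0(\vartheta^*)&=m(\hat\Sigma_{12}-\alpha^*\hat\Sigma_{22})/\sigma_\varepsilon^{*2}=\textstyle\sum_iV_i\varepsilon_i/\sigma_\varepsilon^{*2}+o_p(\sqrt n),\\
\partial_\alpha g(\vartheta^*)&=\sigma_V^{*2}(\alpha^*C_{n,11}+C_{n,12})+o_p(p^2/n).
\end{align*}
Multiplying by $\sigma_\varepsilon^{*2}/(n\sigma_V^{*2})$ gives the expansion of $\check\alpha_n$, and (i) follows. In (ii), $b_n\ge cp^2/n^2$. Along any subsequence with $p\ge cn^{3/4}$ we then have $\sqrt n(\check\alpha_n-\tilde\alpha_n)\ge c'p^2/n^{3/2}$ wpa1, which is incompatible with \eqref{eq:bvm}. If this lower bound diverges, coverage tends to zero, because $\tilde\alpha_n-\alpha^*=O_p(n^{-1/2})$ and the interval lies within $O_p(n^{-1/2})$ of $\check\alpha_n$.
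\end{proof}

The next lemma is the core of Proposition~\ref{pro:barrier}. It says that any two shrinkage rules must have strongly aligned biases at some pair of bounded signals.

\begin{lem}[Aligned biases]\label{lem:align}
Let $p\le n$, and let $\Pi_1,\Pi_2$ be probability measures on $\R^p$, each giving mass at least $e^{-p}$ to $\{|\mu|\le R\sqrt n\}$. Let $m_k$ be the density of $\Pi_k*\normal(0,I_p)$ and $\varphi_k(\mu)=\E\log m_k(\mu+Z)$, where $Z\sim\normal(0,I_p)$. Put $M=5e^8(R+2)$. There are $\mu_1,\mu_2$ of norm at most $(R+M)\sqrt n$ with
\[
|\nabla\varphi_1(\mu_1)'\nabla\varphi_2(\mu_2)|>\frac{p^2}{M^2n}.
\]
\end{lem}

\begin{proof}
The mass condition gives $|\log m_k(y)|\le C(n+|y|^2)$, and \eqref{eq:gibbs} with $H(\mu)=|y-\mu|^2/2$ gives the same bound for $|\nabla\log m_k(y)|^2$. So $\varphi_k$ is continuously differentiable, with gradient $\E\nabla\log m_k(\mu+Z)$. Let $\mathcal G_k$ be the closed convex hull of $\{\pm\nabla\varphi_k(\mu):|\mu|\le(R+M)\sqrt n\}$, and define
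\[
\mathcal V_k=\{v:\ |v|\le M\sqrt n,\ \ g'v\le p\text{ for all }g\in\mathcal G_k\}.
\]

We first show that $\mathcal V_k$ is small. Let $\Pi_k^0$ be $\Pi_k$ conditioned on $|\mu|\le R\sqrt n$, and let $m_k^0$ be the density of $\Pi_k^0*\normal(0,I_p)$, so that $m_k\ge e^{-p}m_k^0$. For $v\in\mathcal V_k$ and $|\mu|\le R\sqrt n$, the mean value theorem gives $\varphi_k(\mu+v)\ge\varphi_k(\mu)-p$. Averaging over $\mu\sim\Pi_k^0$,
\[
\int m_k^0(y)\log m_k(y+v)\,dy\ \ge\ \int m_k^0\log m_k-p\ \ge\ \int m_k^0\log m_k^0-2p.
\]
That is, $\KL(m_k^0(\cdot-v)\|m_k)\le2p$. Put $r=(R+2)\sqrt n$. By Markov's inequality, $m_k^0(\cdot-v)$ gives mass at least $3/4$ to the ball of radius $r$ around $v$. By \eqref{eq:kl}, $m_k$ gives that ball mass at least $e^{-4p}$. Hence $\mathcal V_k$ contains at most $e^{4p}$ points at pairwise distances greater than $2r$, and it is covered by at most $e^{4p}$ balls of radius $2r$. So $\mathcal V_1+\mathcal V_2$ is covered by at most $e^{8p}$ balls of radius $4r$.

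Now suppose that the lemma is false. Then $g_1'g_2\le p^2/(M^2n)$ for all $g_1\in\mathcal G_1$ and $g_2\in\mathcal G_2$. Put $\lambda=M^2n/p$ and take any $z$ with $|z|\le M\sqrt n$. Let $z_2$ be the point of $\lambda\mathcal G_1$ nearest to $z$, and let $z_1=z-z_2$. Then
\[
z_1'(\lambda g_1-z_2)\le0\qquad\text{for all }g_1\in\mathcal G_1.
\]
Taking $g_1=0$ shows that $z_1'z_2\ge0$, so $|z_1|,|z_2|\le|z|$. It follows that $g_1'z_1\le M^2n/\lambda=p$ on $\mathcal G_1$, so $z_1\in\mathcal V_1$. Because $z_2\in\lambda\mathcal G_1$, we also have $g_2'z_2\le\lambda p^2/(M^2n)=p$ on $\mathcal G_2$, so $z_2\in\mathcal V_2$. Thus $\mathcal V_1+\mathcal V_2$ contains the ball of radius $M\sqrt n$. Comparing volumes gives $M\le4e^8(R+2)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:barrier}]
Write $r_Y=Y-X\delta$ and $r_D=D-X\gamma$. The marginal likelihood of $\alpha$ is proportional to
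\[
F(\alpha)=\int\exp\big\{-\tfrac12|r_Y-\alpha r_D|^2-\tfrac12|r_D|^2\big\}\,d\Pi(\delta,\gamma).
\]
Let $\langle\cdot\rangle_\alpha$ denote posterior expectation given $\alpha$, and put $S=(\log F)'(0)=\langle r_Y'r_D\rangle_0$.

\medskip\noindent\textbf{Part 1: The score has a large mean.}
Given $\alpha=0$ the posterior of $(\delta,\gamma)$ is a product, so $S=\langle r_Y\rangle_0'\langle r_D\rangle_0$. Identify the column space of $X$ with $\R^p$, and let $\Pi_1,\Pi_2$ be the prior laws of $X\delta$ and $X\gamma$. In the notation of Lemma~\ref{lem:align},
\[
\langle r_Y\rangle_0=(I-P_X)Y-\nabla\log m_1(P_XY),\qquad
\langle r_D\rangle_0=(I-P_X)D-\nabla\log m_2(P_XD).
\]
Since $\alpha^*=0$, $Y$ and $D$ are independent, and so $\E S=\nabla\varphi_1(X\delta^*)'\nabla\varphi_2(X\gamma^*)$. With $R'=R+M$, the lemma provides admissible $\delta^*,\gamma^*$ for which $|\E S|>p^2/(M^2n)$.

\medskip\noindent\textbf{Part 2: A large score moves the posterior.}
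By \eqref{eq:mass}, $-2\log F(\alpha)\le\Gamma:=C(n+|W|^2)$ for $|\alpha|\le1$. By \eqref{eq:gibbs}, $\langle|r_Y-\alpha r_D|^2+|r_D|^2\rangle_\alpha\le\Gamma$. Hence $|S|\le\Gamma$, and $(\log F)''(\alpha)\ge-\langle|r_D|^2\rangle_\alpha\ge-\Gamma$. So
\[
\psi(\alpha)=\log\{F(\alpha)/F(0)\}+\Gamma\alpha^2/2
\]
is convex on $[-1,1]$, with $\psi(0)=0$ and $\psi'(0)=S$.

Choose $a\in(0,1/5]$ such that the prior density of $\alpha$ is positive and varies by at most a factor of two on $[-3a,3a]$. Suppose $S\ne0$ and put $r=a|S|/\Gamma\le a$. The maximum $\bar\psi$ of $\psi$ on $[-r,r]$ is attained at an endpoint, and $\bar\psi\ge r|S|$. On the side of that endpoint, convexity gives, for $2r\le|\alpha|\le3r$,
\[
\log\{F(\alpha)/F(0)\}\ \ge\ 2\bar\psi-\tfrac92\Gamma r^2\ =\ 2\bar\psi-\tfrac92ar|S|\ \ge\ \bar\psi.
\]
On $[-r,r]$ we have $\log\{F(\alpha)/F(0)\}\le\bar\psi$. The outer interval therefore has at least one quarter of the posterior mass of $[-r,r]$, and $\Pi(|\alpha|>r\mid X,W)\ge1/5$. It follows that $\mathcal E_n\ge(a/5)\E[|S|/\Gamma]$.

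Finally, $\Gamma\le C(n+|E|^2)$ and $|E|^2\sim\chi^2_{2n}$. So there is a constant $C'$ with $\E[\Gamma\,1\{\Gamma>C'n\}]\le e^{-n}$. Using $|S|\le\Gamma$,
\[
\E[|S|/\Gamma]\ \ge\ \frac{|\E S|-e^{-n}}{C'n}\ \ge\ c\,\frac{p^2}{n^2}
\]
for all large $n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:on}]
Put $\kappa=p/n$, $\Psi=\Omega+\kappa\Sigma$ and $\hat\Psi=W'P_XW/n$. Here $K=P_X/\kappa$, so the likelihood \eqref{eq:marg} is proportional to
\[
e^{\ell_0(\Sigma)}(\det\Psi)^{-p/2}\exp\{-\tfrac p2\tr(\Psi^{-1}\hat\Psi)\},
\]
with $\ell_0$ as in the proof of Proposition~\ref{pro:conj}. Let $P_0$ project onto a $(p-2)$-dimensional subspace of the column space of $X$ that is orthogonal to $XB^*$. By \eqref{eq:proj},
\begin{equation}\label{eq:psi}
\hat\Psi\succeq E'P_0E/n\succeq\{1-O_p(p^{-1/2})\}\kappa\Sigma^*.
\end{equation}
In particular $\hat\Psi\succ0$ wpa1. The factor involving $\Psi$ is then proportional to the inverse-Wishart density of $\hat\Psi^{1/2}\mathcal W^{-1}\hat\Psi^{1/2}$, where $\mathcal W\sim\text{Wishart}_2(p-3,I/p)$. Change variables from $\Omega$ to $\Psi$ and integrate. The marginal likelihood of $\Sigma$ is proportional to $e^{\ell_0(\Sigma)}\mathcal T(\Sigma)$, where
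\[
\mathcal T(\Sigma)=\E_{\mathcal W}\big[e^{-\tr(\Psi-\kappa\Sigma)}1\{\Psi\succ\kappa\Sigma\}\big]\le1,\qquad
\Psi=\hat\Psi^{1/2}\mathcal W^{-1}\hat\Psi^{1/2}.
\]
If $\hat\Psi\succeq(1-\eta)\kappa\Sigma$, then
\begin{equation}\label{eq:Tlow}
\mathcal T(\Sigma)\ge e^{-2\tr\hat\Psi}\Pr\{I/2\prec\mathcal W\prec(1-\eta)I\}.
\end{equation}
We also note that, for small $|\eta|$, the divergence of the law of $(1+\eta)\mathcal W$ from that of $\mathcal W$ is at most $Cp\eta^2$, as one sees by rescaling the underlying normal vectors.

\medskip\noindent\textbf{Part (i).}
We have $\tr\hat\Psi=O_p(1)$. For $\eta=M/\sqrt p$ with $M$ fixed, the probability in \eqref{eq:Tlow} has a positive limit by the central limit theorem. So \eqref{eq:psi} gives $1/\mathcal T(\Sigma^*)=O_p(1)$.

Suppose that $(1+\eta)^{-1}\Sigma^*\preceq\Sigma\preceq(1+\eta)\Sigma^*$. The indicators in $\mathcal T(\Sigma)$ and $\mathcal T(\Sigma^*)$ both lie between those of $\{\Psi\succ(1+\eta)\kappa\Sigma^*\}$ and $\{(1+\eta)\Psi\succ\kappa\Sigma^*\}$. The probabilities of these two events differ by at most the total variation distance between the laws of $\mathcal W$ and $(1+\eta)^2\mathcal W$. By Pinsker's inequality this is at most $C\eta\sqrt p$. Where both indicators equal one, the exponential factors differ by at most $C\eta$. Hence $|\mathcal T(\Sigma)-\mathcal T(\Sigma^*)|\le C\eta\sqrt p$, which tends to zero for $\eta=O(n^{-1/2})$.

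Let $\Pi_0$ be the posterior based on $\ell_0$ alone. Parts 2--4 of the proof of Proposition~\ref{pro:conj}, with $g=0$, use nothing about $X$ except its rank. They show that $\Pi_0$ satisfies \eqref{eq:bvm} and concentrates at rate $n^{-1/2}$ around $\Sigma^*$. Since $0\le\mathcal T\le1$, it follows that $\int|\mathcal T/\mathcal T(\Sigma^*)-1|\,d\Pi_0\pto0$. So the actual posterior is within $o_p(1)$ of $\Pi_0$ in total variation.

\medskip\noindent\textbf{Part (ii).}
Now $e^{\ell_0}\propto e^{-q(\alpha-\bar\alpha)^2/2}$, where $q\sim\chi^2_{n-p}$ and the least squares estimator satisfies $\bar\alpha\mid q\sim\normal(0,1/q)$. Take $\eta=C\sqrt{\log n/p}$. By normal tail bounds, the singular value bounds and the first inequality in \eqref{eq:psi}, the following hold outside an event of probability $O(1/n)$:
\[
q\asymp n,\quad|\bar\alpha|\le C\sqrt{\log n/n},\quad\tr\hat\Psi\le C,\quad\hat\Psi\succeq(1-\eta)\kappa\Sigma\ \text{ whenever }|\alpha|\le n^{-1/2}.
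\]
The event in \eqref{eq:Tlow} has probability tending to one if $\mathcal W$ is replaced by $(1-2\eta)\mathcal W$. By \eqref{eq:kl}, it has probability at least $n^{-C}$ for $\mathcal W$ itself. Hence $\int e^{-q(\alpha-\bar\alpha)^2/2}\mathcal T\,d\Pi(\alpha)\ge n^{-C}$. Since $\mathcal T\le1$, the posterior mass of $|\alpha|>C'\sqrt{\log n/n}$ is at most $1/n$ when $C'$ is large enough.
\end{proof}

The remaining proofs use the following notation. Put
\[
t_i=\frac{k_i}{1+k_i},\quad \bar t=\frac1n\sum_it_i,\quad s=\sum_i(t_i-\bar t)^2,\quad
h_i=\frac1n+\frac{(t_i-\bar t)^2}s,\quad \omega_n=\frac1n+\frac{\bar t^{\,2}}s.
\]
Note that $t_i=0$ for $i>p$, $s\le n$, $\sum_ih_i=2$ and $h_i\le2/s$. For a pair $\Delta=(\Delta_\Sigma,\Delta_\Omega)$ write $\Delta(t)=(1-t)\Delta_\Sigma+t\Delta_\Omega$ and $\Delta_i=\Delta(t_i)$, and define $\theta_i$ in the same way. Let
\[
\|\Delta\|_n^2=\sum_i|\Delta_i|^2=n|\Delta(\bar t)|^2+s|\Delta_\Omega-\Delta_\Sigma|^2.
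\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:lev}
|\Delta_i|^2\le h_i\|\Delta\|_n^2,\qquad|\Delta|^2\le\frac4s\|\Delta\|_n^2,\qquad|\Delta_\Sigma|^2\le\omega_n\|\Delta\|_n^2,
\end{equation}
and the last bound is attained for every prescribed $\Delta_\Sigma$. Since $\mathcal I_\theta(\Delta)=\frac12\sum_i\tr\{(\theta_i^{-1}\Delta_i)^2\}$, the ratio $\mathcal I_\theta(\Delta)/\|\Delta\|_n^2$ is bounded away from zero and infinity and is Lipschitz in $\theta$ near $\theta^*$, uniformly in $\Delta$ and the $t_i$. Also, $\dot\alpha_\theta$ is a non-zero linear function of $\Delta_\Sigma$ alone and is Lipschitz in $\theta$. Therefore, near $\theta^*$,
\begin{equation}\label{eq:v}
v_n(\theta)\asymp\omega_n,\qquad|v_n(\theta)/v_n-1|\le C|\theta-\theta^*|.
\end{equation}

\begin{lem}[Spectrum of $K$]\label{lem:spec}
For either design in Assumption~\ref{a:dgp} and any $p<N$, we have $\E\sum_i(k_i-1)^2\le3d_n$. If $p\to\infty$ and $d_n\to\infty$, then wpa1 $\tr K\le2n$ and $s\ge c\min(p,d_n)$, and the ratio of $\omega_n$ to $1/n+1/d_n$ is bounded away from zero and infinity in probability.
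\end{lem}

\begin{proof}
When $N=n$ the eigenvalues are the same for all full-rank designs, so it suffices to treat Gaussian controls. Since $K$ is unchanged by invertible linear transformations of the controls, take $\Sigma_X=I$. Then $K$ is $N/p$ times the upper left $n\times n$ block of a uniformly distributed rank-$p$ projection $H$ of $\R^N$. Thus $H_{ii}\sim\text{Beta}(p/2,(N-p)/2)$. The rest of row $i$ has squared length $H_{ii}(1-H_{ii})$ and, by rotation invariance, an independent uniform direction. So
\begin{equation}\label{eq:row}
\sum_{j\le n,\,j\ne i}K_{ij}^2=(N/p)^2H_{ii}(1-H_{ii})\,\zeta_i,\qquad \zeta_i\sim\text{Beta}\left(\frac{n-1}2,\frac{N-n}2\right),
\end{equation}
with $\zeta_i$ independent of $H_{ii}$, and $\zeta_i=1$ if $N=n$. The moments of the Beta distribution give
\[
\E|K-I|^2=\frac{n(N-p)}p\left\{\frac2{N+2}+\frac N{N+2}\cdot\frac{n-1}{N-1}\right\}\le3d_n.
\]

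A $\text{Beta}(a,b)$ variable divided by its mean has variance at most $1/a$. Hence $\E|K_{ii}-1|\le\sqrt{2/p}$ and $\tr K/n\pto1$. If $N\le9p$, then $\|K\|\le9$. Otherwise $\|K\|\le N\|X\|^2/\{p\,\sigma_{\min}(\tilde X)^2\}$, and wpa1 $\|X\|\le2(\sqrt n+\sqrt p)$ and $\sigma_{\min}(\tilde X)\ge\sqrt N/3$. In both cases $\|K\|\le C(1+n/p)$ wpa1, and then
\[
\sum_it_i\ge\frac{\tr K}{1+\|K\|}\ge c\min(n,p).
\]

Suppose first that $p\le n/2$, so that $d_n\ge n$. At most $p$ of the $t_i$ are non-zero, so $s\ge(\sum_it_i)^2(1/p-1/n)\ge(\sum_it_i)^2/(2p)$. This gives $s\ge cp$ and $\bar t^{\,2}/s\le2p/n^2\le1/n$, as required.

Suppose next that $p>n/2$. Then wpa1 $\|K\|\le C$, so $\bar t\asymp1$. Writing both sums in terms of pairwise differences shows that $s\asymp\sum_i(k_i-\bar k)^2$, where $\bar k=\tr K/n$. Moreover,
\[
\sum_{i\ne j}K_{ij}^2\le\sum_i(k_i-\bar k)^2\le|K-I|^2=O_p(d_n).
\]
Since $d_n\le2(N-p)$, we have $N-p\to\infty$. Each of $H_{ii}$, $1-H_{ii}$ and $\zeta_i$, divided by its mean, therefore tends to one in probability. So \eqref{eq:row}, divided by $d_n/n$, tends to one in probability. Its distribution is the same for every $i$, so by Markov's inequality, wpa1 it exceeds $d_n/(2n)$ for at least half of the rows. Thus $\sum_{i\ne j}K_{ij}^2\ge d_n/4$ wpa1, and the remaining claims follow.
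\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:main}]
The order of $v_n$ follows from \eqref{eq:v} and Lemma~\ref{lem:spec}. Put $z_i=W'o_i/\sqrt{1+k_i}$. The log likelihood of \eqref{eq:marg} is, up to a constant,
\[
\ell(\theta)=-\frac12\sum_i\big(\log\det\theta_i+z_i'\theta_i^{-1}z_i\big).
\]
Let $\QQ_\theta$ be the law under which the $z_i$ are independent $\normal(0,\theta_i)$. The true law is not of this form, because $B^*$ is fixed. We compare the two using rotation invariance, an idea that \citet{de} apply to variance estimation with isotropic controls.

\medskip\noindent\textbf{Part 1: The true law of the $z_i$.}
Let $\hat\Omega=B^{*\prime}\hat\Sigma_XB^*$, so that $\hat\Omega\pto\Omega^*$. Let $e_i\sim\normal(0,\Sigma_n^*)$ and $g_i\sim\normal(0,I_2)$ be independent, and let $G$ have rows $g_1',\dots,g_p'$. We claim that, given $(K,\hat\Omega)$, we may write
\begin{equation}\label{eq:rep}
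z_i=\sqrt{1-t_i}\,e_i+\sqrt{t_i}\,Ag_i,\qquad A=\hat\Omega^{1/2}(G'G/p)^{-1/2}.
\end{equation}
For Gaussian controls, $\tilde X=\sqrt N\,Q\hat\Sigma_X^{1/2}$, where $Q$ is uniform on the $N\times p$ matrices with orthonormal columns and is independent of $\hat\Sigma_X$. If $Q_1$ denotes its first $n$ rows, then $K=(N/p)Q_1Q_1'$ and $XB^*=\sqrt N\,Q_1\hat\Sigma_X^{1/2}B^*$. Multiplying $Q$ on the right by an independent uniform orthogonal matrix changes neither its law nor $K$. It replaces $\hat\Sigma_X^{1/2}B^*$ by a matrix distributed as $G(G'G)^{-1/2}\hat\Omega^{1/2}$. The vectors $\sqrt N\,Q_1'o_i$ are orthogonal, with squared lengths $pk_i$, so \eqref{eq:rep} follows from the rotation invariance of $G$. In case (i) of Assumption~\ref{a:dgp}, any orthonormal basis of the column space of $X$ can serve as $o_1,\dots,o_p$ without changing the posterior. Choosing it uniformly at random gives \eqref{eq:rep} again.

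We now condition on $(K,\hat\Omega)$ and write $\PP$ for the law \eqref{eq:rep}. By Lemma~\ref{lem:spec} and the subsequence criterion for convergence in probability, we may treat $(K,\hat\Omega)$ as a deterministic sequence with $\tr K\le2n$, $s\ge c\min(p,d_n)$ and $\theta^n:=(\Sigma_n^*,\hat\Omega)\to\theta^*$. Because $d_n\ge n$ when $p\le n/2$, Assumption~\ref{a:rate} then gives
\begin{equation}\label{eq:s}
s/\{1+\log^+(n/p)\}\to\infty.
\end{equation}

\medskip\noindent\textbf{Part 2: Quadratic forms.}
Define $z_i^0$ by \eqref{eq:rep} with $A$ replaced by $\hat\Omega^{1/2}$, so that $(z_i^0)\sim\QQ_{\theta^n}$. Note that $A-\hat\Omega^{1/2}=O_p(p^{-1/2})$. Let $\Phi_i$ be non-random symmetric matrices with $\sum_i|\Phi_i|^2=O(1)$. Then
\begin{equation}\label{eq:couple}
\sum_i\big(z_i'\Phi_iz_i-z_i^{0\prime}\Phi_iz_i^0\big)=\tr\Big\{(AA'-\hat\Omega)\sum_it_i\Phi_i\Big\}+O_p(p^{-1/2}).
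\end{equation}
Indeed, the remainder is a linear combination, with coefficients $O_p(p^{-1/2})$, of the finitely many sums
\[
\sum_i\Phi_{i,ab}\sqrt{t_i(1-t_i)}\,e_{ic}g_{id},\qquad\sum_i\Phi_{i,ab}\,t_i\,(g_{ic}g_{id}-1\{c=d\}),
\]
each of which has mean zero and bounded variance. At most $p$ of the $t_i$ are non-zero, so $|\sum_it_i\Phi_i|=O(\sqrt p)$ and the right side of \eqref{eq:couple} is $O_p(1)$. By rescaling, for any non-random symmetric $\Phi_i$,
\begin{equation}\label{eq:qf}
\sum_i\tr\{\Phi_i(z_iz_i'-\theta_i^n)\}=O_p\Big(\big(\textstyle\sum_i|\Phi_i|^2\big)^{1/2}\Big).
\end{equation}

\medskip\noindent\textbf{Part 3: Local expansion.}
Write $\mathcal I=\mathcal I_{\theta^n}$. The derivative of $\ell$ at $\theta^n$ in direction $\Delta$ is
\[
S(\Delta)=\sum_i\tr\{\Phi_i(\Delta)(z_iz_i'-\theta_i^n)\},\qquad\Phi_i(\Delta)=\tfrac12(\theta_i^n)^{-1}\Delta_i(\theta_i^n)^{-1}.
\]
The negative second derivative at $\theta$ is
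\[
\sum_i\Big[z_i'\theta_i^{-1}\Delta_i\theta_i^{-1}\Delta_i\theta_i^{-1}z_i-\tfrac12\tr\{(\theta_i^{-1}\Delta_i)^2\}\Big].
\]
At $\theta^n$ this equals $\mathcal I(\Delta)$ plus a sum of the form \eqref{eq:qf} whose weights are bounded by $Ch_i\|\Delta\|_n^2$. Since $\sum_ih_i^2\le4/s\to0$, that sum is $o_p(1)\mathcal I(\Delta)$. This holds uniformly in $\Delta$, because the sum is a quadratic form in six variables. Moving from $\theta^n$ to a nearby $\theta$ changes the second derivative by at most $C|\theta-\theta^n|\,\|\Delta\|_n^2\sum_ih_i(1+|z_i|^2)$, and the last sum is at most $C$ wpa1 by \eqref{eq:qf}. Hence, uniformly over small $|\Delta|$,
\begin{equation}\label{eq:lan}
\big|\ell(\theta^n+\Delta)-\ell(\theta^n)-S(\Delta)+\tfrac12\mathcal I(\Delta)\big|\le\{C|\Delta|+o_p(1)\}\,\mathcal I(\Delta).
\end{equation}

Choose linear coordinates $x\in\R^6$ for $\Delta$ such that $\mathcal I(\Delta)=|x|^2$ and $\dot\alpha_{\theta^n}(\Delta)=v_n(\theta^n)^{1/2}x_1$. Then $S(\Delta)=S_n'x$, with $S_n=O_p(1)$ by \eqref{eq:qf}, and $|\Delta|\le C|x|/\sqrt s$ by \eqref{eq:lev}. Fix $\epsilon>0$ so small that \eqref{eq:lan} applies for $|\Delta|\le\epsilon$ with $C\epsilon\le1/8$, and that $\pi$ is bounded within $2\epsilon$ of $\theta^*$. Put
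\[
f_n(x)=e^{\ell(\theta^n+\Delta)-\ell(\theta^n)}\pi(\theta^n+\Delta).
\]
On $|\Delta|\le\epsilon$ we have $f_n(x)\le Ce^{S_n'x-|x|^2/4}$ wpa1. So \eqref{eq:lan} and dominated convergence give
\begin{equation}\label{eq:local}
\int\Big|f_n(x)1\{|\Delta|\le\epsilon\}-\pi(\theta^*)e^{S_n'x-|x|^2/2}\Big|\,dx\pto0.
\end{equation}

\medskip\noindent\textbf{Part 4: Tails under $\QQ_{\theta^n}$.}
We bound $\mathcal R=\int_{|\Delta|>\epsilon}f_n\,dx$ by a testing argument in the style of Le Cam \citep[Chapter 10]{vdv}. Let $\bar\theta$ minimize $\sum_i|z_iz_i'-\theta_i|^2$ over all pairs of symmetric matrices. For every $\theta$,
\[
\|\bar\theta-\theta\|_n^2=\Big|\sum_i\frac{z_iz_i'-\theta_i}{\sqrt n}\Big|^2+\Big|\sum_i\frac{t_i-\bar t}{\sqrt s}(z_iz_i'-\theta_i)\Big|^2.
\]
Both weight vectors have unit length and entries bounded by $s^{-1/2}$. Let $\mathcal A=\{\|\bar\theta-\theta^n\|_n\le\epsilon\sqrt s/4\}$. By \eqref{eq:qf}, $\PP(\mathcal A)\to1$.

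Take $\theta=\theta^n+\Delta$ with positive definite components and $|\Delta|>\epsilon$. Put $r=\|\Delta\|_n\asymp|x|$ and $\rho=1+|\theta|$. By \eqref{eq:lev}, $r\ge\sqrt s\,|\Delta|/2$. Hence $r/\rho\ge c\sqrt s$, and $\|\bar\theta-\theta\|_n\ge r/2$ on $\mathcal A$. Under $\QQ_\theta$ the entries of $z_iz_i'-\theta_i$ are centered, with sub-exponential norms at most $C\rho$. So \eqref{eq:bern} gives
\[
\QQ_\theta(\mathcal A)\le Ce^{-c\sqrt s\,r/\rho}\le Ce^{-cs}\min\{1,(\rho/r)^7\}.
\]
Consequently
\begin{equation}\label{eq:tail}
\E_{\QQ_{\theta^n}}[1_{\mathcal A}\mathcal R]=\int_{|\Delta|>\epsilon}\QQ_\theta(\mathcal A)\pi(\theta)\,dx\le Ce^{-cs}.
\end{equation}
If $\rho^7\pi$ is bounded, the last step uses $\int_{|x|\ge1}|x|^{-7}dx<\infty$. If instead $d_n/\log n\to\infty$, it uses $\int\pi(\theta)\,dx\le Cn^3$ and $s/\log n\to\infty$.

\medskip\noindent\textbf{Part 5: Tails under $\PP$.}
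The matrices $O=G(G'G)^{-1/2}$ and $J=(G'G/p)^{1/2}$ are independent. For a fixed matrix $j$, let $\PP_j$ be the law of
\[
z_i=\sqrt{1-t_i}\,e_i+\sqrt{pt_i}\,\hat\Omega^{1/2}jO_i,
\]
where $O_i'$ is row $i$ of $O$ and the second term is zero for $i>p$. Then $\PP=\PP_I$ and $\QQ_{\theta^n}=\E\,\PP_J$. Given $O$, these laws are normal with a common covariance. Since $t_i/(1-t_i)=k_i$ and $\E|O_i|^2=2/p$,
\[
\KL(\PP_I\|\PP_j)\le C|j-I|^2\tr K\le Cn|j-I|^2.
\]
Restricting the mixture to $|J-I|\le n^{-1/2}$ and using convexity of the divergence,
\[
\KL(\PP\|\QQ_{\theta^n})\le C-\log\Pr(|J-I|\le n^{-1/2}).
\]
By Bartlett's decomposition, $G'G=T'T$ for an upper triangular $T$ with independent entries $T_{11}\sim\chi_p$, $T_{22}\sim\chi_{p-1}$ and $T_{12}\sim\normal(0,1)$. For large $p$, the densities of $T_{11}-\sqrt p$, $T_{22}-\sqrt p$ and $T_{12}$ are bounded below on $[-1,1]$. If all three are at most $\eta\le1$ in absolute value, then $|J-I|\le|J^2-I|\le C\eta/\sqrt p$. Taking $\eta=c\min(1,\sqrt{p/n})$ yields
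\[
\KL(\PP\|\QQ_{\theta^n})\le C\{1+\log^+(n/p)\}=o(s),
\]
by \eqref{eq:s}. For fixed $u>0$, \eqref{eq:tail} gives $\QQ_{\theta^n}(\mathcal A\cap\{\mathcal R>u\})\le Ce^{-cs}/u$. By \eqref{eq:kl}, the same event has $\PP$-probability tending to zero. Hence $\mathcal R\pto0$ under $\PP$. Together with \eqref{eq:local}, this shows that the posterior of $x$ is within $o_p(1)$ of $\normal(S_n,I_6)$ in total variation.

\medskip\noindent\textbf{Part 6: The causal effect.}
We have exactly
\[
\frac{\alpha-\alpha_n^*}{v_n(\theta^n)^{1/2}}=\frac{x_1}{1+\Delta_{\Sigma,22}/\Sigma^*_{n,22}}=\frac{x_1}{1+\eta_n'x},\qquad|\eta_n|\le C/\sqrt s.
\]
The map that replaces $x_1$ by this ratio converges to the identity, together with its derivative, uniformly on compact sets. By the change of variables formula, the posterior of the left side is within $o_p(1)$ of $\normal(S_{n,1},1)$ in total variation. Its median is therefore $S_{n,1}+o_p(1)$. By \eqref{eq:v}, $v_n(\theta^n)/v_n\to1$. This proves the first claim.

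It remains to show that $S_{n,1}\dto\normal(0,1)$. Let $\Delta^{(1)}$ be the first coordinate vector and $\Phi_i=\Phi_i(\Delta^{(1)})$. The $\mathcal I$-inner product of $\Delta^{(1)}$ with any $\Delta$ is $\sum_i\tr(\Phi_i\Delta_i)=x_1$, and this vanishes when $\Delta_\Sigma=0$. Hence $\sum_it_i\Phi_i=0$, and \eqref{eq:couple} gives
\[
S_{n,1}=\sum_i\tr\{\Phi_i(z_i^0z_i^{0\prime}-\theta_i^n)\}+o_p(1).
\]
The summands are independent and centered. Their variances add to $2\sum_i\tr\{(\Phi_i\theta_i^n)^2\}=\mathcal I(\Delta^{(1)})=1$, and their fourth moments add to at most $C\sum_ih_i^2\to0$. Lyapunov's theorem completes the proof.
\end{proof}

We will need one variant. If the $z_i$ are generated from $\QQ_\theta$ for a fixed $\theta$ at which Assumption~\ref{a:hyper} holds, the same proof applies with $\theta^n=\theta$ and $z_i=z_i^0$, and the change of measure in Part 5 is unnecessary. The posterior of $\alpha$ is then within $o_p(1)$ of a normal law with variance $v_n(\theta)$.

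For the lower bound we cannot use \eqref{eq:prior} directly. It makes $B$ depend on the realized controls, so it is not a distribution over parameters. The next lemma reproduces its marginal likelihood from a genuine prior on $(B,\Sigma_X)$. The reduction by triangular matrices is the Hunt--Stein device \citep{kiefer}, and \citet{gk} use a related weighting of coordinates to obtain locally minimax tests of multiple correlation. Here a sequential construction makes the induced coefficients exactly normal.

\begin{lem}[Least favorable prior]\label{lem:lf}
Consider Gaussian controls and normal errors. Fix $n\le N$, $p<N$ and $\eta>0$, and let $\tilde X=QT$ be the QR decomposition. There is a law $\nu$ on upper triangular matrices and, for each $\theta=(\Sigma,\Omega)$, a prior for $(B,\Sigma_X)$ such that:
\begin{enumerate}[(i)]
\item $\E|B'\Sigma_XB-\Omega|^2\le8\|\Omega\|^2/p$.
\item The marginal law of $(Q,T,W)$ is within $\eta$ in total variation of the law under which $Q$ is uniform, $W$ given $Q$ follows \eqref{eq:marg}, and $T\sim\nu$ independently.
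\end{enumerate}
\end{lem}

\begin{proof}
We take $\Sigma_X=L'L$ and $B=L^{-1}b$, where $L\sim\nu$ is upper triangular with positive diagonal and $b\in\R^{p\times2}$ is independent of $L$. Then $B'\Sigma_XB=b'b$. By Bartlett's decomposition,
\[
T=T_0L,\qquad W=Q_1T_0b+E,\qquad K=(N/p)Q_1Q_1'.
\]
Here $Q$ is uniform, $Q_1$ consists of its first $n$ rows, and $T_0$ is upper triangular with independent entries $T_{0,jj}\sim\chi_{N-j+1}$ and $T_{0,jl}\sim\normal(0,1)$ for $l>j$. The matrices $Q,T_0,L,b,E$ are independent.

\medskip\noindent\textbf{Part 1: The law of $b$.}
Let $u_1,\dots,u_p$ be independent, with $u_j$ the first two coordinates of a uniform unit vector in $\R^{N-j+1}$. Starting from $M_p=(N/p)\Omega$, define the rows $b_j'$ of $b$ by
\[
b_j=M_j^{1/2}u_j,\qquad M_{j-1}=M_j-b_jb_j',\qquad j=p,p-1,\dots,1.
\]
Since $|u_j|\le1$, we have $0\preceq M_{j-1}\preceq M_j$. Row $j$ of $T_0b$, written as a column, is
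\[
M_j^{1/2}(T_{0,jj}u_j)+\sum_{l>j}T_{0,jl}b_l.
\]
Condition on $(b_l)_{l>j}$ and on the rows of $T_0$ below row $j$. These determine the later rows of $T_0b$. Since $T_{0,jj}u_j\sim\normal(0,I_2)$, the two terms are conditionally independent centered normals, with covariances $M_j$ and $\sum_{l>j}b_lb_l'=M_p-M_j$. So the rows of $T_0b$ are exactly iid $\normal(0,(N/p)\Omega)$, and $W$ given $Q$ follows \eqref{eq:marg}.

For (i), let $\xi_j=b_jb_j'-M_j/(N-j+1)$. These are martingale differences as $j$ decreases, and
\[
\E|\xi_j|^2\le\|M_p\|^2\,\E|u_j|^4\le\frac{8\|M_p\|^2}{(N-j+1)^2}.
\]
Iterating $M_{j-1}=\frac{N-j}{N-j+1}M_j-\xi_j$ gives
\[
b'b=M_p-M_0=\Omega+\sum_{j=1}^p\frac{N-j+1}N\,\xi_j.
\]
Hence $\E|b'b-\Omega|^2\le8p\|M_p\|^2/N^2=8\|\Omega\|^2/p$.

\medskip\noindent\textbf{Part 2: The law of $L$.}
For $a>0$, let row $j$ of $L$ be $e^{\zeta_j}f_j'$, where $\zeta_j$ is uniform on $[-2ja,-2ja+a]$. The vector $f_j$ has zeros before position $j$, a half-normal entry in position $j$, and standard normal entries after it. All of these variables are independent. For fixed $T_0$, row $j$ of $T_0L$ is
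\[
e^{\zeta_j}T_{0,jj}(f_j+r_j)',\qquad r_j=\sum_{l>j}\frac{T_{0,jl}}{T_{0,jj}}e^{\zeta_l-\zeta_j}f_l,
\]
and $\zeta_l-\zeta_j\le-a$ for $l>j$. Given $\zeta$ and $(f_l)_{l>j}$, adding $r_j$ shifts only the standard normal entries of $f_j$. By the chain rule, given $\zeta$, the divergence of the law of $(f_j+r_j)_j$ from that of $(f_j)_j$ is $\frac12\sum_j\E[|r_j|^2\mid\zeta]$. This is at most $e^{-2a}$ times a function of $T_0$ and $p$. Once the $r_j$ are removed, replacing $\zeta_j+\log T_{0,jj}$ by $\zeta_j$ costs at most $|\log T_{0,jj}|/a$ in total variation.

So for every $T_0$, the total variation distance between the laws of $T_0L$ and $L$ tends to zero as $a\to\infty$. By dominated convergence we can choose $a$, not depending on $\theta$, such that its expectation over $T_0$ is at most $\eta$. Let $\nu$ be the resulting law of $L$. The law of $(Q,T_0L,W)$ is then within $\eta$ of that of $(Q,L,W)$. Since $L$ is independent of $(Q,W)$, this proves (ii).
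\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:lower}]
Since $\mathcal P_n(\epsilon)$ increases with $\epsilon$, we may take $\epsilon$ small.

\medskip\noindent\textbf{Part (i).}
Let $\pi_\epsilon$ be a continuous density that is positive exactly on $\{|\theta-\theta^*|<\epsilon/2\}$. Draw $\theta\sim\pi_\epsilon$, and then draw $(B,\Sigma_X)$ from Lemma~\ref{lem:lf} with $\eta=1/n$. By part (i) of the lemma, the parameter lies in $\mathcal P_n(\epsilon)$ wpa1. Since $\mathcal L$ is bounded, the maximal risk of any estimator is at least its average risk in the reference experiment of part (ii) of the lemma, less $o(1)$.

In that experiment, the posterior of $\theta$ given all the data is the one computed by Algorithm~\ref{alg} with prior $\pi_\epsilon$. By the variant of Proposition~\ref{pro:main} noted above, for each $\theta$ with $\pi_\epsilon(\theta)>0$ the posterior of $\alpha$ is within $o_p(1)$ of a normal law with variance $v_n(\theta)$. By \eqref{eq:v}, $v_n(\theta)\ge(1-C\epsilon)^2v_n$. Under a normal law, the expectation of an even loss that is non-decreasing on $[0,\infty)$ is minimized by reporting the mean. So every action has posterior expected loss at least $\E\,\mathcal L((1-C\epsilon)Z)-o_p(1)$. Bounded convergence, applied to the data and then to $\theta$, shows that the lower limit of the minimax risk is at least $\E\,\mathcal L((1-C\epsilon)Z)$. The same argument applies with any smaller radius, and letting that radius tend to zero gives the bound.

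Proposition~\ref{pro:main} shows that the risk of $\hat\alpha_n$ converges to $\E\,\mathcal L(Z)$ along every sequence of parameters in $\mathcal P_n(\epsilon_n)$ with $\epsilon_n\to0$. A diagonal argument then gives attainment.

\medskip\noindent\textbf{Part (ii).}
If $p\ge N$, restrict attention to parameters for which the last $p-N+1$ controls are independent standard normals with zero coefficients. These controls carry no information, so we may replace $p$ by $N-1$, for which $d_n\le2$. Thus we may assume that $p<N$ and $d_n\le C$. This forces $p>n/2$ for large $n$, so $p\to\infty$.

Let $H$ be the $2\times2$ matrix with zero diagonal and unit off-diagonal entries. For small $a>0$, compare
\[
\theta^{(0)}=\theta^*,\qquad\theta^{(1)}=(\Sigma^*+aH,\ \Omega^*-aH).
\]
Their values of $\alpha$ differ by $a/\Sigma_{22}^*$. Their covariance matrices in \eqref{eq:marg} are bounded below by $cI$ and differ by $a(1-k_i)H$. By Lemma~\ref{lem:spec}, the divergence between the two reference laws in Lemma~\ref{lem:lf} is therefore at most
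\[
Ca^2\,\E\sum_i(k_i-1)^2\le3Ca^2d_n.
\]
Fix $a$ so small that their total variation distance is at most $1/4$ and $|\theta^{(1)}-\theta^*|\le\epsilon/2$. Every test between them then has average error probability at least $3/8$. Hence every estimator misses $\alpha$ by more than $a/(3\Sigma_{22}^*)$ with average probability at least $3/8$. Lemma~\ref{lem:lf} with $\eta=1/n$ transfers this to $\mathcal P_n(\epsilon)$ at a cost of $o(1)$.
\end{proof}

\end{document}
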